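# An Odds-Ratio Approach to Spurious Local Minima in Neural Back-door and Front-door Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural mean embedding estimator of Xu and Gretton regresses the outcome on a tensor product of learned features, and its consistency theorem assumes that this regression is solved globally. We study how far the guarantee extends to local minimizers. Let the true regression function have rank $k$, and let $\Gamma$ bound the odds ratio between the treatment and the adjustment variable. We consider the unpenalized population loss, with unrestricted treatment features and with covariate features in any linear space containing the true ones.

In the worst case, the number of features needed to remove all spurious local minima is $(3+o(1))\sqrt\Gamma$ for $k=1$, as $\Gamma\to\infty$, and is of order $k\Gamma$ for every $k\ge2$. Existing condition-number bounds give $k\Gamma^2$. Our lower bounds are explicit finite causal models in which a strict local minimizer reports a zero dose-response curve, while the true curve takes the values $\pm1$. For the three-factor model proposed for observable confounders, such examples exist for every number of features and every $\Gamma>1$.

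## 1 Introduction

Back-door and front-door adjustment recover the effect of a treatment $A$ on an outcome $Y$ from observational data (Pearl, 1995). Both start by regressing $Y$ on $A$ and an adjustment variable $X$, and then average the fitted function under a different distribution of its arguments. The dependence between $A$ and $X$ is what makes this averaging necessary.

Xu and Gretton (2022) fit the regression in the form $\phi_A(a)^\top W\phi_X(x)$, with learned feature maps. The averages then reduce to mean embeddings of the features. They prove consistency when the fit is a global minimizer of the squared loss, and they train the features by a gradient method. It is natural to ask whether the word "global" can be removed.

The question is present even if the networks can express any feature, because the tensor product imposes a rank constraint. When $A$ and $X$ are independent, the population problem is ordinary low-rank approximation and has no spurious local minima. When they are dependent, it is a *weighted* low-rank approximation, which can have them (Srebro and Jaakkola, 2003).

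We determine how many features compensate for this dependence, measured by the odds ratio $\Gamma$. In the table, $r$ is the number of features and $k$ is the rank of the true regression function. The sufficient conditions concern the unpenalized population loss. They assume unrestricted treatment features, and covariate features ranging over a linear space that contains the true ones.

| Case | Condition-number bound | Sufficient (this paper) | Spurious minima exist (this paper) |
|---|---|---|---|
| $k=1$ | $r>(\Gamma-1)^2/4$ | $r\ge3\sqrt\Gamma$ | for some $r\ge3\sqrt\Gamma-O(\Gamma^{1/4})$ |
| $k\ge2$ | $r\ge k$ and $r>k(\Gamma-1)^2/4$ | $r\ge(4\Gamma+2)k$ | for all $k\le r\le k\Gamma/81$ |
| three factors, $k=1$ | | | for all $r\ge1$ and $\Gamma>1$ |

The second column is what the threshold of Zhang (2021, 2022) gives at odds ratio $\Gamma$. That threshold is quadratic in a condition number, and for general objectives it is sharp already at $k=1$. We improve on it by comparing the conditional laws of $X$ in pairs, without a common reference law. The resulting exponent jumps between rank one and rank two.

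Section 2 sets up the problem, Section 3 gives the examples, and Section 4 states the results. Earlier work is discussed in Section 5. Appendix A contains the proofs, and Appendix B treats observable confounders.

## 2 Problem Setting

Let $(A,X,Y)\sim P$, with $Y$ bounded, and put $g(a,x)=\mathbb E[Y\mid A=a,X=x]$. We write $[n]=\{1,\dots,n\}$.

**Causal Parameters.** If $X$ is a back-door variable, the dose-response curve is $\theta_{\rm ATE}(a)=\mathbb E[g(a,X)]$. If $X$ is a front-door variable, the effect on the treated is $\theta_{\rm ATT}(a;a')=\mathbb E[g(a',X)\mid A=a]$. The first stage estimates $g$ in both cases.

**Odds Ratio.** We measure dependence as follows.

**Assumption 1.** The law of $(A,X)$ has a positive density $p$ with respect to $P_A\otimes P_X$, and
$$p(a,x)\,p(a',x')\le\Gamma\,p(a,x')\,p(a',x)\qquad\text{for all }a,a',x,x'.$$

Thus the odds of any treatment against any other vary by at most a factor $\Gamma$ as $x$ varies. Integration gives $1/\Gamma\le p\le\Gamma$, after discarding null sets of values of $a$ and $x$. Put $\langle f,f'\rangle_a=\mathbb E[f(X)f'(X)\mid A=a]$. The associated norms are uniformly equivalent, and Assumption 1 implies
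$$\|f\|_{a'}^2\,\|f'\|_a^2\le\Gamma\,\|f\|_a^2\,\|f'\|_{a'}^2.\tag{1}$$
Apart from integrability, the upper bounds use only (1).

**First Stage.** Fix a linear space $\mathcal G\subseteq L^2(P_X)$. The model is
$$h(a,x)=\phi_A(a)^\top W\phi_X(x),\qquad \phi_A\in L^2(P_A)^{d_1},\quad W\in\mathbb R^{d_1\times d_2},\quad \phi_X\in\mathcal G^{d_2}.$$
With $r=\min(d_1,d_2)$, its range is
$$\mathcal M_r=\{u(a)\cdot v(x):u\in L^2(P_A)^r,\ v\in\mathcal G^r\}.$$
Up to a constant, the population loss is $\mathcal L(h)=\mathbb E[(g-h)^2]$. A *local minimizer* is a local minimizer in the parameters $(\phi_A,W,\phi_X)$. It is *spurious* if $h\ne g$.

**Assumption 2.** $g(a,x)=\varphi(a)\cdot\psi(x)$ for some $\varphi\in L^2(P_A)^k$ and $\psi\in\mathcal G^k$.

One may take $\mathcal G=L^2(P_X)$. If the covariate network ends in a linear layer, one may instead take the span of its last hidden layer, since a local minimizer over all weights is also one over the last layer. Unrestricted treatment features describe finitely many treatments with one embedding vector each. For continuous treatments they are an idealization.

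**Traps.** Our lower bounds are stated for functions, so that they do not depend on a parametrization.

**Definition 1.** Let $A$ and $X$ take finitely many values. A *trap* is a strict local minimizer $h^\flat\neq g$ of $\mathcal L$ on $\mathcal M_r$. It is a *null trap* if $\mathbb E[h^\flat(a,X)]=0$ for every $a$, while $\theta_{\rm ATE}$ takes both values $1$ and $-1$.

## 3 Constructions

Let $\kappa=\sqrt\Gamma$ and $\tau=(\kappa-1)/(\kappa+1)$. In each example the marginals are uniform and the density takes two values with ratio $\kappa$, so Assumption 1 holds. We set $Y=g(A,X)$. Taking the hidden confounder to be a copy of $X$ realizes the back-door graph, and taking it to be a copy of $A$ realizes the front-door graph.

**Rank one.** Let $m\ge1$, $q\ge2$ and $\lambda=(\kappa-1)/q$. Take $a=(i,j)\in[m]\times[q]$ and $x\in[q]^m$. Let the density be proportional to $w$, where
$$w(a,x)=\kappa-(\kappa-1)\mathbf 1\{x_i=j\},\qquad g=1,\qquad h^\flat=\frac{\lambda}{1+\lambda}\bigl(1-q\mathbf 1\{x_i=j\}\bigr).\tag{2}$$
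Let $\mathcal G$ consist of the additive functions $\sum_if_i(x_i)$, and put $r=m(q-1)$. For $m=1$, the space $\mathcal G$ contains all functions.

**Higher rank.** Take $a=(i,l,\epsilon)\in[r]\times[k]\times\{\pm1\}$ and $x=(\xi,\eta)\in\{\pm1\}^r\times\{\pm1\}^k$, with $\xi_1$ fixed at $1$. Let $\mathcal G$ contain all functions, and set
$$p=1+\tau\epsilon\,\xi_i\eta_l,\qquad g=\epsilon\,\eta_l,\qquad h^\flat=\tau\xi_i.\tag{3}$$
Here $g$ has rank $k$ and $h^\flat$ has rank $r$.

**Changing signs.** In (2), multiply $g$ and $h^\flat$ by any nonconstant sign function of $a$. In (3), multiply them by $\eta_1$. These operations preserve $\mathcal M_r$ and the loss, so they preserve traps. Afterwards the fitted curve is zero and the true curve takes both values $\pm1$. It therefore suffices to prove that (2) and (3) are traps.

Before the sign change, (3) can be represented with $\{0,1\}$-valued features whose spans contain the constants. It then reports the curve $\tau\mathbf 1\{i=1\}$ when the true curve is zero. Traps thus also occur with an intercept and with nonnegative features.

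## 4 Theoretical Analysis

**Stationary points of the first stage.** For $h=u\cdot v\in\mathcal M_r$, write $e=g-h$. Call $(u,v)$ *stationary* if, for all $\dot u\in L^2(P_A)^r$ and $\dot v\in\mathcal G^r$,
$$\mathbb E[eD]=0,\qquad \mathbb E[D^2]\ge2\,\mathbb E[e\,\dot u\cdot\dot v],\qquad\text{where }D=\dot u\cdot v+u\cdot\dot v.\tag{4}$$
These are the first- and second-order necessary conditions for a minimum. The following reduction is standard.

**Lemma 1.** Under Assumptions 1 and 2, the function fitted by any local minimizer equals $u\cdot v$ for a stationary pair. If a stationary pair has $\operatorname{rank}(u\cdot v)<r$, then $u\cdot v=g$.

**Rank one.** This is the multiplicative outcome model $g(a,x)=\varphi(a)\psi(x)$.

**Theorem 1.** Let $k=1$.

(a) Under Assumptions 1 and 2, every stationary pair satisfies $u\cdot v=g$ if
$$r+1>3\bigl(\sqrt\Gamma+1/\sqrt\Gamma-2\bigr),$$
and in particular if $r\ge3\sqrt\Gamma$. The same holds if $r=1$ and $\Gamma<9$.

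(b) For every $1\le r<\sqrt\Gamma-2$, some model satisfying both assumptions, with $\mathcal G$ containing all functions, has a null trap. For all large $\Gamma$, some model with additive $\mathcal G$ has a null trap with $r\ge3\sqrt\Gamma-C\Gamma^{1/4}$, where $C$ is an absolute constant.

In particular, the critical odds ratio for a single feature is exactly $9$.

**Higher rank.** From rank two onward, the dependence on $\Gamma$ is linear.

**Theorem 2.**

(a) Under Assumptions 1 and 2, every stationary pair satisfies $u\cdot v=g$ if $r\ge(4\Gamma+2)k$.

(b) Let $\Gamma>9$, $k\ge2$ and
$$k\le r\le1+\frac{(k-1)^2(\Gamma-1)^2}{16k\Gamma}.$$
Then some model satisfying both assumptions, with $\mathcal G$ containing all functions, has a null trap.

For part (a), we draw a second treatment $a'$ independently and use its regression to choose a perturbation of the covariate features. The average cost of this perturbation is controlled by $\|e(a,\cdot)\|_{a'}^2\|e(a',\cdot)\|_a^2$, which is exactly the product bounded in (1). The average gain is at least of order $r/k$ times the squared loss.

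Let $r^*(\Gamma,k)$ be the least $r_0\ge k$ such that no model satisfying Assumptions 1 and 2 has a spurious local minimizer with $r\ge r_0$.

**Corollary 1.** As $\Gamma\to\infty$,
$$r^*(\Gamma,1)=3\sqrt\Gamma+O(\Gamma^{1/4}).$$
For all $k\ge2$ and $\Gamma\ge1$,
$$k\Gamma/81\le r^*(\Gamma,k)\le\lceil(4\Gamma+2)k\rceil.$$

This follows from Lemma 1 and the two theorems. The bound $k\Gamma/81$ is trivial for $\Gamma\le9$. For $\Gamma>9$, use $(k-1)^2\ge k^2/4$ and $\Gamma-1\ge8\Gamma/9$.

**Consistency of the causal estimator.** Given $n$ independent observations, let $\hat{\mathcal L}(h)=n^{-1}\sum_i(y_i-h(a_i,x_i))^2$. The back-door estimator based on a fit $\hat h$ is $\hat\theta_{\rm ATE}(a)=n^{-1}\sum_i\hat h(a,x_i)$.

**Theorem 3.**

(a) Fix a model satisfying the conditions of Theorem 1(a) or 2(a). Suppose that there are finitely many treatments and that $\mathcal G$ is a finite-dimensional space of bounded functions. Then, uniformly over all local minimizers of $\hat{\mathcal L}$,
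$$\max_a|\hat\theta_{\rm ATE}(a)-\theta_{\rm ATE}(a)|=O_P(n^{-1/2}).$$

(b) Fix a model with a null trap $h^\flat$. Let $\omega\mapsto h_\omega\in\mathcal M_r$ be any continuous map on a compact parameter set whose range contains $h^\flat$. Let $\Omega$ be a continuous penalty and let $\lambda_n\to0$. Almost surely, for all large $n$, the objective $\hat{\mathcal L}(h_\omega)+\lambda_n\Omega(\omega)$ has a local minimizer $\omega_n$, and these can be chosen so that $h_{\omega_n}\to h^\flat$ and
$$\liminf_{n\to\infty}\ \max_a|\hat\theta_{\rm ATE}(a)-\theta_{\rm ATE}(a)|\ge1.$$

When $\mathcal G$ contains all functions, part (b) covers every continuous architecture with $r$ features and a compact set of weights that can represent the trap. It also covers the norm-bounded class $\mathcal H_g$ of Xu and Gretton, once its radius is large enough to contain both $g$ and $h^\flat$. The global minimizer is then consistent, while these local minimizers are not.

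Front-door adjustment fails on the same examples, even with exact conditional embeddings. Its error at $(a;a')$ is $\mathbb E[(g-h^\flat)(a',X)\mid A=a]$. For a suitable $a'$, this has mean $1$ over $a\sim P_A$.

## 5 Related Work

Xu and Gretton (2022) replace the fixed kernel features of Singh et al. (2020) by learned ones. Later analyses of related neural estimators include Kim et al. (2025) and Bozkurt et al. (2026). They study statistical error, with optimization either exact or entering as an error term.

Local minima in weighted low-rank approximation were observed by Srebro and Jaakkola (2003). Li et al. (2016) and Zhu et al. (2017) exclude them for nearly constant weights and give a counterexample when the weight ratio exceeds $3$. The case $m=1$, $q=2$ of (2) is an example of this kind.

The closest result is due to Zhang (2021, 2022). For positive semidefinite factorizations of an objective with condition number $\kappa_0$, there are no spurious second-order points when $r\ge k$ and $r>k(\kappa_0-1)^2/4$. This is sharp for general objectives at $k=1$. McRae and Zhang (2026) and McRae (2026) develop the theory further, covering rectangular factorizations, nuclear-norm penalties and conditions beyond restricted isometry.

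In our problem, $\kappa_0$ is the ratio of the extreme values of the density relative to the best product measure. It satisfies $\sqrt\Gamma\le\kappa_0\le\Gamma$. For the upper bound, use one conditional law of $X$ as the reference and rescale each row.

The upper end is approached by a threshold assignment. On $[N]^2$, let the weight be $\Gamma$ for $a\le x$ and $1$ otherwise. The odds ratio is $\Gamma$. The product of the diagonal weights, divided by that of the cyclic subdiagonal, is $\Gamma^{N-1}$. This quotient is unchanged by row and column scaling, so $\kappa_0\ge\Gamma^{1-1/N}$. The condition-number bound therefore needs order $k\Gamma^2$ features here, where Theorem 2 needs order $k\Gamma$. For $k=1$, Theorem 1 reduces the order from $\kappa_0^2$ to at most $\kappa_0$ for every distribution.

The quantity $\log\Gamma$ is the projective diameter of Birkhoff (1957). The bound in Assumption 1 also has the form used in the sensitivity model of Rosenbaum (2002), applied here to an observed variable. Our proofs eliminate one factor by variable projection (Golub and Pereyra, 1973). Lemma 1 follows arguments of Laurent and von Brecht (2018) and Ha et al. (2020).

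For unweighted exact Tucker decomposition, Frandsen and Ge (2020) show that a balancing penalty removes all spurious local minima. They and Furman et al. (2026) give spurious minima at unbalanced parameters. The example in Appendix B is a strict local minimizer among the fitted tensors themselves, so rebalancing does not remove it. Wang et al. (2020) give spurious minima for overparameterized CP decomposition.

## 6 Conclusion

We have determined the order of the number of features that makes every local minimizer of the tensor-product first stage correct, together with the leading constant at rank one. The positive results concern the unpenalized loss, with unrestricted treatment features and a covariate space containing the true features.

Two constants remain open. One is the leading constant for $k\ge2$. The other is the rank-one constant when $\mathcal G$ is required to contain all functions, which we place between $1$ and $3$. We have not studied how often a randomly initialized algorithm reaches a trap.

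## References

- Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*
- Bozkurt, B., Galashov, A., Meunier, D., Shen, Z., Gretton, A., Zenati, H. (2026). Doubly robust proxy causal learning with neural mean embeddings. arXiv:2605.09514.
- Frandsen, A., Ge, R. (2020). Optimization landscape of Tucker decomposition. arXiv:2006.16297.
- Furman, Z., Wäldchen, S., Bei, Y., Hodgkinson, L. (2026). Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057.
- Golub, G., Pereyra, V. (1973). The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.*
- Ha, W., Liu, H., Barber, R. F. (2020). An equivalence between critical points for rank constraints versus low-rank factorizations. *SIAM J. Optim.*
- Kim, J., Meunier, D., Gretton, A., Suzuki, T., Li, Z. (2025). Optimality and adaptivity of deep neural features for instrumental variable regression. arXiv:2501.04898.
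- Laurent, T., von Brecht, J. (2018). Deep linear networks with arbitrary loss: all local minima are global. *ICML.*
- Li, Q., Zhu, Z., Tang, G. (2016). The non-convex geometry of low-rank matrix optimization. arXiv:1611.03060.
- McRae, A. D. (2026). Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146.
- McRae, A. D., Zhang, R. Y. (2026). Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.
- Pearl, J. (1995). Causal diagrams for empirical research. *Biometrika.*
- Rosenbaum, P. R. (2002). *Observational Studies.* Springer.
- Singh, R., Xu, L., Gretton, A. (2020). Kernel methods for causal functions: dose, heterogeneous and incremental response curves. arXiv:2010.04855.
- Srebro, N., Jaakkola, T. (2003). Weighted low-rank approximations. *ICML.*
- Wang, X., Wu, C., Lee, J. D., Ma, T., Ge, R. (2020). Beyond lazy training for over-parameterized tensor decomposition. arXiv:2010.11356.
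- Xu, L., Gretton, A. (2022). A neural mean embedding approach for back-door and front-door adjustment. arXiv:2210.06610.
- Zhang, R. Y. (2021). Sharp global guarantees for nonconvex low-rank recovery in the noisy overparameterized regime. arXiv:2104.10790.
- Zhang, R. Y. (2022). Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789.
- Zhu, Z., Li, Q., Tang, G., Wakin, M. B. (2017). Global optimality in low-rank matrix optimization. arXiv:1702.07945.

## A Technical Details

### A.1 Stationary Pairs

**Proof of Lemma 1.** The residual $e$ is a finite sum of products $f(a)f'(x)$ with $f\in L^2(P_A)$ and $f'\in\mathcal G$. So $e=0$ whenever $\mathbb E[eff']=0$ for all such products.

Consider a local minimizer. If $\operatorname{rank}W=r=d_2$, the map $\phi_A\mapsto W^\top\phi_A$ has a bounded right inverse. Hence $(u,v)=(W^\top\phi_A,\phi_X)$ locally minimizes $\mathcal L(u\cdot v)$ and is stationary. The case $\operatorname{rank}W=r=d_1$ is symmetric.

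If $\operatorname{rank}W<r$, take unit vectors $y,z$ with $y^\top W=0$ and $Wz=0$. For small $t,t'$, the point $(\phi_A+tfy,\,W,\,\phi_X+t'f'z)$ fits the same function and is also a local minimizer. Differentiating in $W$ along $yz^\top$ gives
$$\mathbb E\bigl[e\,(y\cdot\phi_A+tf)(z\cdot\phi_X+t'f')\bigr]=0.$$
The coefficient of $tt'$ is $\mathbb E[eff']$. Thus $e=0$, and every factorization is stationary.

Finally, let $(u,v)$ be stationary with rank less than $r$. Then $z\cdot v=0$ or $z\cdot u=0$ for some unit vector $z$. By symmetry, assume the former. Use $\dot u=\pm tfz$ and $\dot v=f'z/t$ in (4), so that $D=(z\cdot u)f'/t$. Letting $t\to\infty$ gives $\mathbb E[eff']=0$. ∎

For the upper bounds, fix a stationary pair with $L:=\mathbb E[e^2]>0$. By Lemma 1, the coordinates of $v$ are linearly independent. Writing the argument $a$ as a subscript, define
$$\Sigma_a=\langle v,v^\top\rangle_a,\qquad C_a=\langle\psi,v^\top\rangle_a\Sigma_a^{-1},\qquad \rho_a=\psi-C_av,\qquad \Lambda_a=\langle\rho_a,\rho_a^\top\rangle_a.$$
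The matrices $\Sigma_a^{\pm1}$, $C_a$ and $\Lambda_a$ are bounded uniformly in $a$.

The first condition in (4), with $\dot v=0$, says that $\langle e_a,v\rangle_a=0$ for almost every $a$. Therefore
$$u_a=C_a^\top\varphi_a,\qquad e_a=\varphi_a\cdot\rho_a.$$
Put
$$s_a=\langle e_a,\psi\rangle_a=\Lambda_a\varphi_a,\qquad \ell_a=\|e_a\|_a^2=s_a\cdot\varphi_a,$$
so that $\mathbb E\ell_A=L$.

**Lemma 2.** For all $y\in\mathbb R^k$ and $z\in\mathbb R^r$, with expectations over $a\sim P_A$, we have $\mathbb E[(s_a\cdot y)(u_a\cdot z)]=0$ and
$$\mathbb E\bigl[(s_a\cdot y)^2\,z^\top\Sigma_a^{-1}z\bigr]\le\mathbb E\bigl[(u_a\cdot z)^2\,y^\top\Lambda_ay+2(s_a\cdot y)(u_a\cdot z)\,y^\top C_az\bigr].\tag{5}$$

*Proof.* Take $\dot v=(y\cdot\psi)z$. With $\dot u=0$, the first condition in (4) is the stated identity. Now take
$$\dot u_a=(s_a\cdot y)\Sigma_a^{-1}z-(u_a\cdot z)C_a^\top y,$$
which is square integrable. Then
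$$D_a=(s_a\cdot y)\,z^\top\Sigma_a^{-1}v+(u_a\cdot z)\,y\cdot\rho_a.$$
The two terms are orthogonal in $\langle\cdot,\cdot\rangle_a$, so
$$\|D_a\|_a^2=(s_a\cdot y)^2z^\top\Sigma_a^{-1}z+(u_a\cdot z)^2y^\top\Lambda_ay.$$
Also,
$$\langle e_a,\dot u_a\cdot\dot v\rangle_a=(s_a\cdot y)^2z^\top\Sigma_a^{-1}z-(s_a\cdot y)(u_a\cdot z)\,y^\top C_az.$$
Substitution in the second condition of (4) gives (5). ∎

### A.2 Upper Bounds

Below, unprimed quantities are evaluated at $a$ and primed quantities at $a'$.

**Proof of Theorem 1(a).** Here $\varphi_a$ and $\Lambda_a$ are scalars. Since $L>0$, the function $\psi$ is outside the span of $v$, so $\Lambda_a>0$. Put
$$b_a=C_a^\top\in\mathbb R^r,\qquad N_a=\Lambda_a\Sigma_a^{-1}\succ0.$$
In this proof, $a$ and $a'$ are independent with law $\ell_a\,P_A(da)/L$. Lemma 2 with $y=1$ gives
$$\mathbb Eb=0,\qquad \mathbb EN\preceq3\,\mathbb E[bb^\top].\tag{6}$$
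In particular, $\mathbb E[bb^\top]$ is invertible. Replacing $(u,v)$ by $(B^{-\top}u,Bv)$ for an invertible $B$ preserves stationarity, so we may assume that $\mathbb E[bb^\top]=I_r$.

*Step 1: comparing two treatments.* Let
$$\Delta=b-b',\qquad t=\Delta^\top N^{-1}\Delta,\qquad t'=\Delta^\top N'^{-1}\Delta,\qquad K=\sqrt\Gamma+1/\sqrt\Gamma-2.$$
We claim that
$$\sqrt{tt'}\le K.\tag{7}$$
We may assume $\Delta\ne0$. Since $\rho'=\rho+\Delta\cdot v$, the Gram matrices of $(\rho,\rho')$ under $\langle\cdot,\cdot\rangle_a/\Lambda$ and $\langle\cdot,\cdot\rangle_{a'}/\Lambda'$ are
$$G=\begin{pmatrix}1&1\\1&1+t\end{pmatrix},\qquad G'=\begin{pmatrix}1+t'&1\\1&1\end{pmatrix}.$$
By (1), the two eigenvalues of $G^{-1}G'$ have ratio at most $\Gamma$. Hence
$$\sqrt\Gamma+\frac1{\sqrt\Gamma}\ge\frac{\operatorname{tr}(G^{-1}G')}{\sqrt{\det(G^{-1}G')}}=\frac{t+t'+tt'}{\sqrt{tt'}}\ge2+\sqrt{tt'},$$
which is (7).

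*Step 2: averaging.* By Cauchy–Schwarz,
$$(\Delta\cdot b)^2\le t'\,b^\top N'b,\qquad(\Delta\cdot b')^2\le t\,b'^\top Nb'.$$
Together with (7), these give
$$(|b|^2-b\cdot b')(|b'|^2-b\cdot b')\le\frac K2\bigl(b^\top N'b+b'^\top Nb'\bigr).$$
Since $\mathbb Eb=0$ and $\mathbb E[bb^\top]=I_r$, the left side has mean $r^2+r$. The right side has mean $K\operatorname{tr}\mathbb EN$, which is at most $3Kr$ by (6). Thus $r+1\le3K$. This proves the first assertion.

*Step 3: one feature.* Let $r=1$ and $H=3b^2-N$. By (6), $\mathbb EH\ge0$ and $\mathbb Eb_+=\mathbb Eb_->0$. Moreover $H<0$ wherever $b=0$. Therefore
$$\mathbb E\bigl[\mathbf 1\{b>0>b'\}\,(|b'|H+bH')\bigr]=\mathbb E[b_+]\,\mathbb E[H\mathbf 1\{b\ne0\}]\ge0.$$
Some pair with $b>0>b'$ thus satisfies $|b'|H+bH'\ge0$. For this pair,
$$3\Delta^2\ge(b+|b'|)\Bigl(\frac Nb+\frac{N'}{|b'|}\Bigr)\ge\bigl(\sqrt N+\sqrt{N'}\bigr)^2\ge4\sqrt{NN'}.$$
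So $\sqrt{tt'}\ge4/3$, and (7) forces $\Gamma\ge9$. ∎

**Proof of Theorem 2(a).** Now let $a,a'$ be independent with law $P_A$. Let $\Pi_a$ be the orthogonal projection onto the kernel of $C_a\Sigma_a^{1/2}$, and put $Z_a=\Sigma_a^{1/2}\Pi_a\Sigma_a^{1/2}$. Then
$$\operatorname{tr}\Pi_a\ge r-k,\qquad0\preceq Z_a\preceq\Sigma_a.$$
Define
$$\mu=\operatorname{tr}(\Sigma^{-1}Z'),\qquad T=\mathbb E\bigl[(s\cdot\varphi')^2\mu\bigr]<\infty.$$

*Step 1: $T\le4\Gamma L^2$.* Fix $a'$, and apply (5) with $y=\varphi'$ and with $z$ running over the columns of $\Sigma'^{1/2}\Pi'$. These columns satisfy $C'z=0$. With $\Delta=C-C'$, we therefore have $Cz=\Delta z$ and $u\cdot z=\varphi^\top\Delta z$. Summing over the columns and integrating over $a'$ gives
$$T\le\mathbb E\bigl[\alpha\beta+2(s\cdot\varphi')\,\varphi^\top\Delta Z'\Delta^\top\varphi'\bigr],\tag{8}$$
where we use the notation
$$\alpha=\varphi^\top\Delta Z'\Delta^\top\varphi,\qquad\beta=\varphi'^\top\Lambda\varphi',\qquad\gamma=\varphi'^\top\Delta\Sigma\Delta^\top\varphi'.$$

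The decomposition $e_a=\varphi\cdot\rho'-\varphi^\top\Delta v$ is orthogonal in $\langle\cdot,\cdot\rangle_{a'}$. The decomposition $e_{a'}=\varphi'\cdot\rho+\varphi'^\top\Delta v$ is orthogonal in $\langle\cdot,\cdot\rangle_a$. Since $Z'\preceq\Sigma'$, it follows that
$$\alpha\le\|e_a\|_{a'}^2,\qquad\beta+\gamma=\|e_{a'}\|_a^2.$$
By (1), $\alpha(\beta+\gamma)\le\Gamma\ell\ell'$.

Since $Z'\preceq\mu\Sigma$, Cauchy–Schwarz bounds the second term in (8) by
$$2|s\cdot\varphi'|\sqrt{\mu\alpha\gamma}\le\tfrac12(s\cdot\varphi')^2\mu+2\alpha\gamma.$$
Hence $T/2\le\mathbb E[\alpha\beta+2\alpha\gamma]\le2\Gamma L^2$.

*Step 2: $krT\ge(r-k)^2L^2$.* Consider the integral operator on $L^2(P_A;\mathbb R^r)$ with matrix kernel
$$(s\cdot\varphi')\,\Sigma^{-1/2}\Sigma'^{1/2}\Pi'=\bigl(s\otimes\Sigma^{-1/2}\bigr)^\top\bigl(\varphi'\otimes\Sigma'^{1/2}\Pi'\bigr).$$
It factors through $\mathbb R^{kr}$, so its rank is at most $kr$. Its squared Hilbert–Schmidt norm is $T$, and its trace is $\mathbb E[\ell\operatorname{tr}\Pi]\ge(r-k)L$. The squared trace of a finite-rank operator is at most its rank times its squared Hilbert–Schmidt norm. This proves the step.

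Since $L>0$, the two steps give $(r-k)^2\le4\Gamma kr$. But if $r\ge(4\Gamma+2)k$, then
$$(r-k)^2=r(r-2k)+k^2>4\Gamma kr,$$
a contradiction. ∎

### A.3 Lower Bounds

We write $\mathbb E_0$, $\langle\cdot,\cdot\rangle_0$ and $\|\cdot\|_0$ for the expectation, inner product and norm under the uniform law.

**Proof of Theorem 1(b).** In (2), the space $\mathcal G$ has dimension $r+1$. The rows $h^\flat(a,\cdot)$ span its mean-zero subspace $\mathcal G_0$. Hence the rows of any nearby $h\in\mathcal M_r$ span a hyperplane $(1+\delta)^\perp$ of $\mathcal G$, with $\delta\in\mathcal G_0$ small. Write $\delta=\sum_i\delta_i(x_i)$, with each $\delta_i$ of mean zero.

Let $Q_a$ be the operator on $\mathcal G$ defined by $\langle f,Q_af'\rangle_0=\mathbb E_0[w(a,\cdot)ff']$. In this inner product, the squared distance from $1$ to the hyperplane is $1/\langle1+\delta,Q_a^{-1}(1+\delta)\rangle_0$. So the least loss among functions with rows in the hyperplane is a positive constant times
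$$F(\delta)=\frac1{mq}\sum_a\frac1{\kappa\,\langle1+\delta,Q_a^{-1}(1+\delta)\rangle_0}.$$
For $\delta=0$ the unique minimizing function is $h^\flat$, because $w(1-h^\flat)=\kappa/(1+\lambda)$ is constant and hence orthogonal to $\mathcal G_0$. It suffices to show that $0$ is a strict local minimizer of $F$.

Let $a=(i,j)$. On functions of $x_i$, the operator $Q_a$ is multiplication by $w(a,\cdot)$. On mean-zero functions of any other coordinate, it is multiplication by $\mathbb E_0w(a,\cdot)=\kappa-\lambda$. The denominator in $F$ is therefore
$$1+\|\delta_i\|_0^2+\lambda\bigl(1+\delta_i(j)\bigr)^2+\frac{\kappa}{\kappa-\lambda}\sum_{i'\ne i}\|\delta_{i'}\|_0^2.$$
Expand its reciprocal and average over $(i,j)$. The linear term vanishes, and
$$F(\delta)-F(0)=\frac{\|\delta\|_0^2}{m(1+\lambda)^2}\left[\frac{4\lambda^2}{1+\lambda}-(1+\lambda)-\frac{(m-1)\kappa}{\kappa-\lambda}\right]+O(\|\delta\|_0^3).$$
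Thus $h^\flat$ is a trap whenever the bracket is positive.

For $m=1$ and $q=r+1$, the bracket is positive exactly when $\lambda>1$, that is, when $r<\kappa-2$.

For $q=\lceil\sqrt\kappa\rceil$, we have $\lambda=\sqrt\kappa+O(1)$. The bracket equals
$$3\sqrt\kappa+O(1)-(m-1)\bigl(1+O(\kappa^{-1/2})\bigr).$$
It is positive for $m=\lfloor3\sqrt\kappa\rfloor-C_0$, where $C_0$ is a large absolute integer. This gives $r=m(q-1)\ge3\kappa-O(\sqrt\kappa)$. The sign change of Section 3 completes the proof. ∎

**Proof of Theorem 2(b).** In (3), write $h^\flat=\tau\,u\cdot v$, where $u(a)$ is the $i$-th coordinate vector and $v(x)=\xi$. Direct multiplication gives
$$p\,(g-h^\flat)=(1-\tau^2)\,g.$$
Let $D=\dot u\cdot v+u\cdot\dot v$. Its first term does not depend on $\eta$, and its second does not depend on $\epsilon$. So $\mathbb E_0[gD]=0$. The expansion of $\mathcal L\bigl(\tau(u+\dot u)\cdot(v+\dot v)\bigr)$ therefore has no linear term. Its quadratic term is $\tau^2Q$, where
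$$Q=\mathbb E_0[pD^2]-2\zeta\,\mathbb E_0[g\,\dot u\cdot\dot v],\qquad\zeta=\frac{1-\tau^2}{\tau}=\frac{4\sqrt\Gamma}{\Gamma-1}.$$

*Step 1: Fourier coefficients.* For $i,j\in[r]$ and $l\in[k]$, put
$$\alpha_{ilj}=\tfrac12\sum_{\epsilon}\epsilon\,\dot u_j(i,l,\epsilon),\qquad\gamma_{ilj}=\mathbb E_0[\dot v_i\,\xi_i\xi_j\eta_l].$$
For fixed $(i,l)$ we have $D=D_0+\epsilon D_1$. Here $D_1=\sum_j\alpha_{ilj}\xi_j$, and $D_0$ is $\dot v_i$ plus a function of $\xi$. The functions $\xi_i\xi_j\eta_{l'}$, indexed by $(j,l')$, are orthonormal and are orthogonal to all functions of $\xi$. By Bessel's inequality, the average of $pD^2$ over $(\epsilon,x)$ is
$$\mathbb E_0\bigl[D_0^2+D_1^2+2\tau\xi_i\eta_lD_0D_1\bigr]\ge\sum_{l',j}\gamma_{il'j}^2+\sum_j\bigl(\alpha_{ilj}^2+2\tau\alpha_{ilj}\gamma_{ilj}\bigr).$$
Also, $\mathbb E_0[g\,\dot u\cdot\dot v]=(rk)^{-1}\sum_{i,l,j}\alpha_{ilj}\gamma_{jlj}$. Therefore
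$$rk\,Q\ge\sum_{l,j}\sum_i\bigl(k\gamma_{ilj}^2+\alpha_{ilj}^2+2\tau\alpha_{ilj}\gamma_{ilj}-2\zeta\alpha_{ilj}\gamma_{jlj}\bigr).\tag{9}$$

*Step 2: positivity.* Fix $(l,j)$. Complete the squares first in $\gamma_{ilj}$ for $i\ne j$, and then in all the $\alpha_{ilj}$. The remaining coefficient of $\gamma_{jlj}^2$ is
$$k-(\tau-\zeta)^2-\frac{(r-1)\zeta^2}{1-\tau^2/k}.$$
Since $\Gamma>9$, we have $1/2<\tau<1$, so $|\tau-\zeta|=|2\tau-1/\tau|<1$. The hypothesis on $r$ says that $(r-1)\zeta^2\le(k-1)^2/k$, so the last fraction is at most $k-1$. The coefficient is positive, and the right side of (9) is positive definite in $(\alpha,\gamma)$.

Thus $Q\ge0$. If $Q=0$, then all $\alpha_{ilj}$ and $\gamma_{ilj}$ vanish. In that case $Q=\mathbb E_0[pD^2]$, and so $D=0$.

*Step 3: strictness.* Every $h\in\mathcal M_r$ near $h^\flat$ has rank $r$, and its column space is a graph over that of $h^\flat$. It can therefore be written as $\tau(u+\dot u)\cdot(v+\dot v)$, with $(\dot u,\dot v)$ small and $\mathbb E_0[u\dot u^\top]=0$.

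On this linear space, $D=0$ forces $\dot v=0$, as one sees by multiplying by $u$ and averaging over $a$. It then forces $\dot u=0$. So $Q$ is positive definite there, and $h^\flat$ is a trap. The sign change of Section 3 makes it a null trap. ∎

### A.4 Consistency Results

**Proof of Theorem 3(a).** Work in the finite-dimensional space $L^2(P_A)\otimes\mathcal G$. Its empirical inner product, with norm $\|\cdot\|_n$, converges almost surely to the population one. The unrestricted least-squares fit $\bar g_n$ satisfies $\bar g_n\to g$ almost surely and $\|\bar g_n-g\|_n=O_P(n^{-1/2})$. Up to a constant, $\hat{\mathcal L}(h)=\|h-\bar g_n\|_n^2$.

For large $n$, the proof of Lemma 1 applies to this loss. A locally minimizing fit $\hat h$ either equals $\bar g_n$, or has rank $r$ and a stationary factorization. In the second case, all its factorizations with $r$ terms differ by an invertible change of basis. In both cases, the balanced factorization given by the singular value decomposition is stationary for the empirical loss.

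The first-order condition gives $\|\hat h\|_n\le\|\bar g_n\|_n$, so these factorizations are bounded. Every limit point satisfies (4), and hence has product $g$. Therefore $\hat h\to g$ almost surely, uniformly over local minimizers.

For the rate, let $\mathcal T=\{\dot u\cdot v+u\cdot\dot v\}$, where $\hat h=u\cdot v$. By the first-order condition, $\hat h$ is the $\|\cdot\|_n$-projection of $\bar g_n$ onto $\mathcal T$. With $e=g-\hat h$, this gives
$$\|e\|_n\le\operatorname{dist}_n(g,\mathcal T)+\|\bar g_n-g\|_n.$$
Regard functions as matrices in fixed orthonormal bases. Let $P_u^\perp$ and $P_v^\perp$ project onto the orthogonal complements of the spans of $u$ and $v$, and let $g^+$ be the pseudoinverse of $g$. Then $g-P_u^\perp gP_v^\perp\in\mathcal T$, and
$$P_u^\perp gP_v^\perp=P_u^\perp gg^+gP_v^\perp=P_u^\perp e\,g^+e\,P_v^\perp.$$
So $\operatorname{dist}_n(g,\mathcal T)\le C\|e\|_n^2$ for large $n$, with $C$ depending only on the model. Since $e\to0$ uniformly, eventually $\|e\|_n\le2\|\bar g_n-g\|_n$.

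All norms on the space are equivalent, so $\|e\|_\infty=O_P(n^{-1/2})$. The empirical mean of each $g(a,X)$ also has error $O_P(n^{-1/2})$, and the claim follows. ∎

**Proof of Theorem 3(b).** Choose a closed ball $B$ around $h^\flat$ such that $h^\flat$ is the unique minimizer of $\mathcal L$ on $B\cap\mathcal M_r$. Let $\omega_n$ minimize the penalized empirical loss over the nonempty compact set $\{\omega:h_\omega\in B\}$.

Almost surely, that loss converges uniformly to $\mathcal L(h_\omega)$ plus a constant. Hence $h_{\omega_n}\to h^\flat$. For large $n$, the function $h_{\omega_n}$ is interior to $B$, so $\omega_n$ is a local minimizer on the whole parameter set. Finally, $\hat\theta_{\rm ATE}(a)\to\mathbb E[h^\flat(a,X)]=0$ for every $a$. ∎

## B Observable Confounder

When an additional confounder $O$ is observed, Xu and Gretton use the model
$$h(a,o,x)=w^\top\bigl(\phi_A(a)\otimes\phi_O(o)\otimes\phi_X(x)\bigr).$$
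With $r$ unrestricted features in each factor, its range $\mathcal M_r^{(3)}$ consists of the tensors whose three unfoldings have rank at most $r$. Traps and null traps are defined as before, with $(O,X)$ in place of $X$.

**Theorem 4.** For every $\Gamma>1$ and every $r\ge1$, there is a finite model in which $g$ has rank one, the odds ratio between each of $A,O,X$ and the other two is at most $\Gamma$, and $\mathcal M_r^{(3)}$ contains a null trap.

*Proof.* Let $a=(i,\epsilon_1)$, $o=(j,\epsilon_2)$ and $x=(l,\epsilon_3)$ range over $[r]\times\{\pm1\}$. Put $T_{ijl}=-1$ if $i=j=l\ge2$, and $T_{ijl}=1$ otherwise. The slices of $T$ in each direction are linearly independent. Define
$$p=1+\tau\epsilon_1\epsilon_2\epsilon_3T_{ijl},\qquad g=\epsilon_1,\qquad h^\flat=\tau\epsilon_2\epsilon_3T_{ijl}.$$
The density takes the values $1\pm\tau$, which gives the bound on the odds ratios. The pair $(O,X)$ is uniform, so the true curve is $\epsilon_1$ and the fitted curve is zero.

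Again $p(g-h^\flat)=(1-\tau^2)g$, and $\langle g,h^\flat\rangle_0=0$. For $h\in\mathcal M_r^{(3)}$ with $d=\|h-h^\flat\|_0$, it follows that
$$\mathcal L(h)-\mathcal L(h^\flat)\ge(1-\tau)d^2-2|\langle g,h\rangle_0|.\tag{10}$$

Write $g=f_1\otimes f_2\otimes f_3$, with $f_1=\epsilon_1$ and $f_2=f_3=1$. For $m=1,2,3$, the unfolding $h^\flat_{(m)}$ has rank $r$ and satisfies $f_m^\top h^\flat_{(m)}=0$. Let $\sigma>0$ be the least of the $r$-th singular values of these unfoldings, in the uniform inner products.

For $d\le\sigma/2$, each $h_{(m)}$ has rank exactly $r$, and its $r$-th singular value is at least $\sigma/2$. If $P_m$ projects onto its column space, then
$$\|P_mf_m\|_0\le\frac2\sigma\bigl\|f_m^\top h_{(m)}\bigr\|_0=\frac2\sigma\bigl\|f_m^\top(h-h^\flat)_{(m)}\bigr\|_0\le\frac{2d}\sigma.$$
Consequently,
$$|\langle g,h\rangle_0|=|\langle P_1f_1\otimes P_2f_2\otimes P_3f_3,\,h\rangle_0|\le(2d/\sigma)^3\|h\|_0.$$
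The right side of (10) is therefore positive for all sufficiently small $d>0$. ∎

Theorem 3(b) holds for this model with the same proof. The possible gain in (10) is cubic because all three factors must move together. If $(O,X)$ is instead given a single joint feature map, the model has two factors again, and Theorems 1(a) and 2(a) apply under their assumptions.
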